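# Sandwich Approximation of Convex Functions in Two Rounds, with a Connection to Danzer's Problem

Claude

*Autonomous unpublished manuscript*

In this article we ask how many evaluations a deterministic algorithm needs to enclose a convex function between two bounds at distance $\varepsilon$, if the evaluations must be requested in two batches. Suppose that the function lives on an interval of length $T$, that its slope increases by at most a known amount $D$, and that one-sided derivatives are available. Then the best worst-case number is $\sqrt{\ln 2\,(2-\ln 2)\,DT/\varepsilon}$, up to an additive constant. For 1-Lipschitz convex functions on the unit cube of fixed dimension $d\ge2$, two batches with $O(\varepsilon^{-d/2}\sqrt{\log(1/\varepsilon)})$ evaluations suffice. The optimal order $\varepsilon^{-d/2}$ can be attained in two batches if and only if Danzer's problem in $\mathbb R^d$ has a positive answer.

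## 1. INTRODUCTION

The value function of a parametric program and the efficient frontier of a multicriteria problem are typical convex functions whose evaluation is expensive. One then looks for approximations $l$ and $u$ of the function $h$ with

$$l\le h\le u\le l+\varepsilon, \tag{1}$$

computed from few evaluation points, or knots. If the evaluations run on different processors, a second cost matters: how often one must wait for results before choosing further knots. A set of knots chosen at the same time will be called a round.

Much is known when there is no limit on the number of rounds. Let $h$ be defined on an interval of length $T$, with total slope increase $D$. Burkard, Hamacher, and Rote [5] showed that the sandwich algorithm with interval or slope bisection needs at most about $\sqrt{9DT/8\varepsilon}$ knots. Rote [11] replaced $9/8$ by $1$ for the maximum error rule and the chord rule. This is the smallest published constant known to us. Guérin, Marcotte, and Savard [7] optimize the placement of knots for the integral error. In all these methods later knots depend on a long chain of earlier ones. A single round, on the other hand, requires on the order of $DT/\varepsilon$ knots.

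Sonnevend [13] found a similar gap between simultaneous and sequential evaluation for functions of two variables. In dimension $d$ the paraboloid shows that no method can do better than the order $\varepsilon^{-d/2}$. Sequential methods of optimal order for convex bodies are described by Lotov, Bushenkov, and Kamenev [10].

In this article we study what happens if the results may be inspected just once before the end. For one variable we give a two-round algorithm with the constant

$$\gamma=\ln2\,(2-\ln2)=0.9058\ldots$$

in place of $9/8$ and $1$. It needs a bound $D$ in advance. We also prove that no deterministic two-round algorithm saves more than eight knots over it in the worst case.

For several variables the question leads to an old problem of geometry. A *Danzer set* is a subset of $\mathbb R^d$ that meets every convex body of volume 1. Danzer asked whether such a set can have only $O(\varrho^d)$ points in the ball of radius $\varrho$ about the origin. Bambah and Woods [2] ruled out finite unions of translated lattices, and Solomon and Weiss [12] obtained $O(\varrho^d\log\varrho)$ points. The problem also comes up in the work of Bonito et al. [4] on sampling convex functions. As far as we know it is open for all $d\ge2$, and we do not settle it. We show that it is equivalent to the existence of a deterministic two-round algorithm of optimal order for Lipschitz convex functions. The equivalence extends to logarithmic factors.

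Section 2 treats one variable and Section 3 several variables. Some remarks conclude the article.

## 2. THE TWO-ROUND SANDWICH ALGORITHM: FUNCTIONS OF ONE VARIABLE

### 2.1. Preliminaries

A *two-round algorithm* for a class of functions evaluates $h$ on a finite set $X$ that depends only on the class and on $\varepsilon$. It then evaluates $h$ on a finite set $Y$ determined by the results, and returns $l$ and $u$ satisfying (1). Its cost is the maximum of $|X|+|Y|$ over the class. All algorithms are deterministic, and only evaluations are counted. Our lower bounds use the following consequence of (1):

$(*)$ Two functions of the class that produce the same results in both rounds differ by at most $\varepsilon$ everywhere.

In this section an evaluation yields $h(t)$ and the one-sided derivatives $h^-(t)$, $h^+(t)$. The class consists of the continuous convex functions on $[a,b]$ with $h^-(b)-h^+(a)\le D$, where $D>0$. We put $T=b-a$. Between consecutive knots our algorithm takes the chord for $u$ and the maximum of the two tangents for $l$.

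Consider a subinterval of length $T'$ in whose interior the slope increases by $D'>0$. We rescale it to $[0,1]$ and divide $h$ by $\varepsilon$, so that the permitted error is 1. Then

$$h(t)=h(0)+h^+(0)\,t+\int (t-s)_+\,d\mu(s),$$

where $\mu$ is a measure on $(0,1)$ of total mass $P=T'D'/\varepsilon$. Its centroid $\lambda$ is the point where the tangents at 0 and 1 meet. Evaluations at the endpoints reveal $P$ and $\lambda$, and nothing else about $\mu$.

Suppose that the part of $\mu$ in $(x,y)$ has mass $m>0$ and centroid $s$. The tangents at $x$ and $y$ meet at $s$, where their distance from the chord is

$$E(x,y)=m\,\frac{(s-x)(y-s)}{y-x}. \tag{2}$$

This is the error on $[x,y]$. For $m=0$ the error is zero. Clearly

$$ms\le\lambda P,\qquad m(1-s)\le(1-\lambda)P. \tag{3}$$

We therefore define the *weight* of $[x,y]$ as

$$W(x,y)=\frac14\int_x^y w(t)\,dt,\qquad w(t)=P\min\Big\{\frac{1-\lambda}{1-t},\frac\lambda t\Big\}.$$

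With $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ we have

$$W(0,1)=\tfrac14PH(\lambda)\le\tfrac14P\ln2. \tag{4}$$

Weights can be computed before $x$ and $y$ are evaluated. The next lemma, whose proof we postpone, says that they predict the error.

LEMMA 2.1: (a) If $\lambda\notin(x,y)$, then $E(x,y)\le W(x,y)$. (b) In every case $E(x,y)\le W(x,y)/\ln2$.

### 2.2. The Algorithm and Its Convergence Rate

*First round.* Divide $[a,b]$ into

$$k=\Bigg\lceil\sqrt{\frac{\ln2}{4(2-\ln2)}\cdot\frac{DT}{\varepsilon}}\,\Bigg\rceil$$

equal intervals, and evaluate $h$ at their $k+1$ endpoints.

*Second round.* Rescale each interval on which $h$ is not affine as above. Starting from 0, cut off pieces of weight 1 as long as they fit into $[0,\lambda]$. Starting from 1, do the same in $[\lambda,1]$. The cuts become knots. What remains is an interval containing $\lambda$, of some weight $\rho$. If $\rho>\ln2$, make $\lambda$ a knot as well.

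Every resulting piece either lies on one side of $\lambda$ and has weight at most 1, or has weight at most $\ln 2$. Hence (1) holds by Lemma 2.1.

There are $W(0,1)-\rho$ cuts, and one further knot only if $\rho>\ln2$. By (4), an interval with mass $P$ receives at most

$$\tfrac14P\ln2+1-\ln2$$

new knots. The masses of the $k$ intervals add up to at most $DT/k\varepsilon$. The total number of knots is therefore at most

$$1+(2-\ln2)\,k+\frac{\ln2}{4}\cdot\frac{DT}{k\varepsilon}.$$

Inserting the value of $k$, we arrive at our first theorem.

THEOREM 2.2: For a convex function on an interval of length $T$ with slope increase at most $D$, the two-round sandwich algorithm attains (1) with fewer than $\sqrt{\gamma DT/\varepsilon}+3$ evaluations.

Equivalently, a budget of $M>3$ evaluations guarantees an error of at most $\gamma DT/(M-3)^2$. We still owe the proof of the lemma.

PROOF (of Lemma 2.1): (a) By symmetry let $\lambda\le x$. We have

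$$\frac{(s-x)(y-s)}{s\,(y-x)}=\frac{x+y-s-xy/s}{y-x}\le\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x}=\tanh\Big(\frac14\ln\frac yx\Big), \tag{5}$$

with equality for $s=\sqrt{xy}$. Thus (2) and (3) give $E(x,y)\le\frac14\lambda P\ln(y/x)=W(x,y)$.

(b) By (3), $w(t)\ge m\min\{(1-s)/(1-t),\,s/t\}$. This is at least $m(y-s)/(y-t)$ on $[x,s]$ and at least $m(s-x)/(t-x)$ on $[s,y]$. With $\theta=(s-x)/(y-x)$, integration gives

$$4W(x,y)\ge m(y-x)H(\theta),\qquad\text{whereas}\qquad E(x,y)=m(y-x)\,\theta(1-\theta).$$

The claim now follows from the known inequality $H(\theta)\ge4\theta(1-\theta)\ln2$. To check it, put $v=1-2\theta$ and note that

$$\ln2-H(\theta)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}\le v^2\ln2.\qquad\square$$

### 2.3. Optimality of the Constant

Fix an arbitrary two-round algorithm.

LEMMA 2.3: Suppose that an interval has no point of $X$ in its interior, and that $h$ has mass $P$ and centroid $\lambda=\frac12$ on it. Then $Y$ has at least $\frac14P\ln2-3$ points in its interior, and at least one if $P>4$.

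PROOF: Let $(x,y)\subset(0,1)$ contain no point of $Y$. Take $x<x'<s<y'<y$ and $0<m<w(s)$. Both inequalities (3) are then strict. Hence $m<P$, and $s'=(\lambda P-ms)/(P-m)$ lies in $(0,1)$.

Define $h_1$ by replacing $\mu$ with the masses $m$ at $s$ and $P-m$ at $s'$. Define $h_2$ from $h_1$ by distributing the mass $m$ over $x'$ and $y'$, keeping its centroid. Both functions give the same first-round results as $h$, so they lead to the same set $Y$. They coincide outside $(x',y')$ and differ at $s$ by $m(s-x')(y'-s)/(y'-x')$. Applying $(*)$ and passing to the limit, we get

$$w(s)\,\frac{(s-x)(y-s)}{y-x}\le1\qquad\text{for all }s\in(x,y).$$

For $(x,y)=(0,1)$ and $s=\frac12$ this says $P\le4$, which proves the second assertion.

For the first we may assume $P>2$. If $x\ge\frac12$, the equality case of (5) yields

$$\frac14\ln\frac yx\le\operatorname{artanh}\frac2P\le\frac{2}{P-4/P}.$$

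So $Y$ divides $[\frac12,1]$ into at least $\frac18(P-4/P)\ln2$ pieces, and likewise $[0,\frac12]$. The number of interior knots is at least the total number of pieces minus 2. $\square$

The set $X$ divides $[a,b]$ into $k\le|X|+1$ intervals, of lengths $T_1\ge\dots\ge T_k$. Put $q_i=T_i/T_1$, and let $n$ be the last index with $q_n>\ln2$. Choose $\varepsilon'>\varepsilon$ and put $D_i=4\varepsilon'/T_i$. We use piecewise linear functions with kinks only at midpoints of these intervals. By Lemma 2.3, a kink of size $D_i$ in interval $i$ forces a knot there.

*Case A:* $D_1+\dots+D_n\le D$. We give the intervals $2,\dots,n$ kinks of sizes $D_2,\dots,D_n$, and spend the rest of $D$ on interval 1. Lemma 2.3 yields

$$|Y|\ge\sum_{i=2}^n\Big(1-\frac{\ln2}{q_i}\Big)+\frac{DT_1\ln2}{4\varepsilon'}-3.$$

For $0<q\le1$ we have $1+(1-(\ln2)/q)_+\ge(2-\ln2)q$. On $(0,\ln2]$ this follows from $\gamma<1$. On $[\ln2,1]$ the left side is concave, and the inequality holds at both ends. Summing over all $q_i$, we obtain

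$$|X|+|Y|\ge(2-\ln2)\frac{T}{T_1}+\frac{DT_1\ln2}{4\varepsilon'}-5\ge\sqrt{\gamma DT/\varepsilon'}-5.$$

*Case B:* There is a smallest $j\le n$ with $D_1+\dots+D_j>D$. We give the first $j-1$ intervals their kinks, so that $|X|+|Y|\ge k+j-2$. For $\ln2\le q\le1$ we have $q(2-q)\ge\gamma$, that is, $2\ge q+\gamma/q$. Hence

$$k+j\ge\sum_{i=1}^kq_i+\gamma\sum_{i=1}^j\frac1{q_i}>\frac T{T_1}+\frac{\gamma DT_1}{4\varepsilon'}\ge\sqrt{\gamma DT/\varepsilon'}.$$

Letting $\varepsilon'$ tend to $\varepsilon$, we obtain the counterpart of Theorem 2.2.

THEOREM 2.4: Every deterministic two-round algorithm for the class of Section 2.1 needs at least $\sqrt{\gamma DT/\varepsilon}-5$ evaluations in the worst case.

## 3. FUNCTIONS OF SEVERAL VARIABLES

### 3.1. Preliminaries

Fix $d\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Let $\mathcal F$ be the class of convex functions on $Q=[0,1]^d$ with Euclidean Lipschitz constant at most 1. Let $N(\varepsilon)$ be the smallest cost of a two-round algorithm for $\mathcal F$. Our upper bound uses function values only. Our lower bound holds even if an evaluation also returns the whole subdifferential.

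For $r\ge1$, an *$r$-net* is a subset of $Q$ that meets every closed convex subset of $Q$ of volume at least $1/r$. Let $\nu(r)$ be the smallest size of an $r$-net, and put

$$g(r)=\sup_{1\le s\le r}\nu(s)/s\ \ge1.$$

We need three known facts.

- Every convex body $S$ contains an ellipsoid $B$ such that $B\subset S\subset dB$ when the origin is put at the center of $B$ (John [9]). Hence $S$ contains a rectangular box of volume at least $c\operatorname{vol}S$ in its interior. Nets for convex sets and for boxes of arbitrary orientation are thus the same, up to a constant factor in $r$.
- The net theorem of Haussler and Welzl [8] gives $g(r)\le C\log(2r)$; see [12, Section 6].
- For fixed $\xi\ge0$, we have $\nu(r)=O(r\log^\xi r)$ if and only if some Danzer set has $O(\varrho^d\log^\xi\varrho)$ points in the ball of radius $\varrho$ about the origin (Solomon and Weiss [12, Theorem 1.4], stated there for boxes).

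### 3.2. From a Net to an Algorithm

We evaluate $h$ on a net and then refine locally, in the spirit of the two-level sampling of Chazelle and Friedman [6]. The refinement is organized by a covering of the kind used by Bárány and Larman [3]. It is counted by comparing polar volumes, as in Arya et al. [1].

A knot *serves* the slope $p$ if it minimizes $h(x)-p\cdot x$ over $Q$ up to an error $\varepsilon$. If every $p$ with $|p|\le1$ is served, then (1) holds for

$$u(x)=\max_{|p|\le1}\ \min_{z\in X\cup Y}\{h(z)+p\cdot(x-z)\},\qquad l=u-\varepsilon.$$

Indeed, $u\le h+\varepsilon$ by the definition of serving. Also $u\ge h$, because $h$ has a subgradient of norm at most 1 at every point.

Let $r\ge(4d)^d$, and take an $r$-net $X$ as the first round. Let $f$ be the largest function in $\mathcal F$ that agrees with $h$ on $X$. The second round will be constructed from $f$ alone. For $p\in\mathbb R^d$ and $t>0$ put

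$$f_p(x)=f(x)-p\cdot x-\min_{y\in Q}\{f(y)-p\cdot y\},\qquad S(p,t)=\{x\in Q: f_p(x)\le t\},$$

and let $x_p$ be a zero of $f_p$. We write $\omega_S(v)=\max_{x,y\in S}v\cdot(x-y)$, and abbreviate

$$V=(4d)^d/r\le1,\qquad\varepsilon_0=\varepsilon/(14d).$$

LEMMA 3.1: Let $t\ge\varepsilon_0$, and let $S=S(p,t)$ have volume at least $V$.

(a) If $t=\varepsilon_0$, then a point of $X$ serves $p$.

(b) There is a set of at most $C(t/\varepsilon)^d$ points of $Q$, determined by $f$, $p$, and $t$, that serves every $q$ with $\omega_S(q-p)\le t/(12d)$.

PROOF: Choose the origin and an ellipsoid $B$ with $B\subset S\subset dB$. Then $\frac14B$ has volume at least $1/r$, so each of its translates inside $Q$ meets $X$. The convex function $h_p=f_p+h-f$ agrees with $f_p$ on $X$. Put $G=\{x\in Q:h_p(x)\le t\}$. We claim that

$$\tfrac12B\subset G\subset(2d+\tfrac12)B\qquad\text{and}\qquad h_p\ge-12dt\ \text{ on }Q. \tag{6}$$

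For every boundary point $v$ of $B$, the set $\frac34v+\frac14B\subset B$ meets $X$. So the convex hull of $X\cap B$ contains $\frac12B$, which gives the first inclusion. For $x\in G$, the set $\frac12x+\frac14B\subset G$ contains a point of $X$. This point lies in $S\subset dB$, which gives the second inclusion.

Next take $z\in X\cap\frac14B$ and $x\in G$. The point $y=z-(x-z)/(12d)$ lies in $\frac12B$. By convexity,

$$0\le(12d+1)h_p(z)\le h_p(x)+12d\,h_p(y)\le h_p(x)+12dt.$$

Outside $G$ we have $h_p>t$, so (6) is proved.

The set $\frac12x_p+\frac12B\subset S(p,t/2)$ contains a point $z'\in X$, and $h_p(z')\le t/2$. Together with (6) this proves (a).

For (b) put $\psi(x)=h_p(x)-(q-p)\cdot(x-z')$, which differs from $h(x)-q\cdot x$ by a constant. By (6) we have $\omega_G\le3d\,\omega_S$, so $|\psi-h_p|\le t/4$ on $G$. The convex set $\{\psi\le t/2\}$ contains $z'$ but no point with $h_p=t$. It therefore lies in $G$, and so does a minimizer $x^*$ of $\psi$.

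On $\frac12B$ we now have $\psi-\psi(x^*)\le(12d+\frac32)t\le14dt$. With $\theta=\varepsilon_0/t$, convexity shows that every point of

$$(1-\theta)x^*+\tfrac\theta2B\subset G$$

serves $q$. In coordinates in which $B$ is a ball, a cubic grid of $C\theta^{-d}$ points meets all translates of $\frac\theta2B$ inside $3dB$. Its points in $Q$ form the required set. $\square$

For $t\le t'$, shrinking $S(p,t')$ toward $x_p$ by the factor $t/t'$ gives a subset of $S(p,t)$. Hence $\operatorname{vol}S(p,t)$ is continuous in $t>0$, and $\omega_{S(p,t)}(v)/t$ is nonincreasing. Put

$$\tau_p=\inf\{t>0:\operatorname{vol}S(p,t)\ge V\}.$$

If $\tau_p>0$, then $S_p=S(p,\tau_p)$ has volume $V$, and we define the norm $|v|_p=\omega_{S_p}(v)/\tau_p$.

LEMMA 3.2: If $\tau_p>0$ and $|q-p|_p\le\frac14$, then $\tau_q>0$ and $\frac45|v|_p\le|v|_q\le2|v|_p$ for all $v$.

PROOF: Write $\tau=\tau_p$. The affine function $f_q-f_p$ varies by at most $\tau/4$ on $S_p$. So the convex set $\{f_q\le f_q(x_p)+\tau/2\}$ contains $x_p$ but no point with $f_p=\tau$, and it lies in $S_p$. In particular $S(q,\tau/2)\subset S_p$. As $f_q-f_p$ is nonnegative at $x_p$ and nonpositive at $x_q$, we get $|f_q-f_p|\le\tau/4$ on $S_p$. Thus

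$$S(q,\tau/2)\subset S(p,3\tau/4)\subset S_p\subset S(q,5\tau/4).$$

It follows that $\tau/2\le\tau_q\le5\tau/4$. The monotonicity of $\omega_{S(q,t)}(v)/t$ now gives both inequalities. $\square$

Call $p$ *critical* if $|p|\le1$ and $\tau_p>\varepsilon_0$. The other slopes of the unit ball are served by $X$, by Lemma 3.1(a). For critical $p$ put

$$U_p=\{q:|q-p|_p\le1/(48d)\}.$$

Since $S(p,2\sqrt d)=Q$, we have $|v|_p\ge|v|/(2\sqrt d)$. So $U_p$ lies in the ball of radius 2. If $B$ is the John ellipsoid of $S_p$, then $U_p$ contains a translate of $c\tau_pB^\circ$, where $B^\circ$ is the polar ellipsoid. The product of the volumes of $B$ and $B^\circ$ depends only on $d$, whence $\operatorname{vol}U_p\ge c\tau_p^d/V$.

Choose a maximal family of critical slopes $p_i$ whose sets $U_{p_i}$ are pairwise disjoint. Comparing volumes, we see that the family is finite and that

$$\sum_i\tau_{p_i}^d\le CV.$$

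For any critical $p$, the set $U_p$ meets some $U_{p_i}$ in a point $q$. Lemma 3.2 gives $|v|_{p_i}\le\frac54|v|_q\le\frac52|v|_p$, and so $|p-p_i|_{p_i}\le1/(12d)$. Hence the sets of Lemma 3.1(b) for the pairs $(p_i,\tau_{p_i})$ serve all critical slopes. Taking their union as the second round, we have proved the following.

THEOREM 3.3: For $r\ge(4d)^d$, every $r$-net is the first round of a two-round algorithm for $\mathcal F$ whose second round has at most $C\varepsilon^{-d}/r$ knots.

### 3.3. From an Algorithm to a Net

One long, thin box without first-round knots need not force many evaluations, since the Lipschitz condition limits the depth of anything hidden in it. We shall make a single convex function exploit many parallel boxes at once.

Let $R$ be a rectangular box of any orientation, centered at the origin. Let $a_1,\dots,a_d$ be its half side lengths and $a_0$ the smallest of them. We use coordinates $y_1,\dots,y_d$ along its axes, scaled so that $R=[-1,1]^d$. The maximum norm in these coordinates is denoted by $\|\cdot\|$.

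A finite family of points $z_\alpha$ is *compatible* with $R$ if there are affine functions $L_\alpha$ such that $|\partial L_\alpha/\partial y_i|\le6a_i/a_0$ for all $i$, and

$$L_\beta(y)\ge L_\alpha(y)+2\|z_\beta-z_\alpha\|+1\qquad\text{for }y\in z_\beta+R,\ \alpha\ne\beta. \tag{7}$$

The boxes $z_\alpha+R$ are then pairwise disjoint.

LEMMA 3.4: Let $X$ be the first round of a two-round algorithm for $\mathcal F$, and let $a_0\ge32\sqrt d\,\varepsilon$. Suppose that $n$ compatible points satisfy $z_\alpha+R\subset Q\setminus X$. Then, for some function in $\mathcal F$, the second round has at least $cn(a_0/\varepsilon)^d$ knots.

PROOF: A *profile* is a convex function $\varphi\ge-1$ on $\mathbb R^d$ that equals $2\|y\|-2$ outside $R$. It is nonpositive on $R$ and 2-Lipschitz for $\|\cdot\|$. For arbitrary profiles $\varphi_\alpha$ put

$$h(y)=\eta\max_\alpha\{L_\alpha(y)+\varphi_\alpha(y-z_\alpha)\},\qquad\eta=\frac{a_0}{8\sqrt d}.$$

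The slope of $h$ with respect to $y_i$ is at most $8\eta a_i/a_0=a_i/\sqrt d$ in absolute value, so $h\in\mathcal F$.

On $z_\beta+R$ we have $\varphi_\alpha(y-z_\alpha)\le2\|z_\beta-z_\alpha\|$. By (7), the maximum is attained there by the term $\beta$. Outside the closed boxes, $h$ does not depend on the profiles. All these functions therefore lead to the same second round $Y$.

Let $\theta=2\varepsilon/\eta\le\frac12$. For $w\in\frac12R$ consider

$$\varphi_w(y)=\max\Big\{2\|y\|-2,\ \max_i\frac{y_i-1}{1-w_i},\ \max_i\frac{-y_i-1}{1+w_i}\Big\}.$$

This is a profile whose graph over $R$ is an inverted pyramid, with apex value $-1$ at $w$. The function $\max\{\varphi_w,\theta-1\}$ is another profile. The two differ by $\theta$ at $w$, and they coincide outside the cube $(1-\theta)w+\theta R$.

Using them in turn as $\varphi_\alpha$, we get two functions at distance $2\varepsilon$. By $(*)$, the set $Y$ meets $z_\alpha+(1-\theta)w+\theta R$. The point $(1-\theta)w$ can be anywhere in $\frac14R$. So each of the $n$ boxes contains at least $(6\theta)^{-d}$ disjoint cubes that $Y$ must meet. $\square$

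EXAMPLE: An equidistant first round, as in Section 2, is no longer adequate. A grid of mesh $\delta$ misses the slab $0<x_1<\delta$. Suppose that $96\sqrt d\,\varepsilon\le\delta\le1/36$, and take $a_1=\delta/3$ and $a_2=\dots=a_d=\sqrt\delta$. Use the centers with $y_1=3/2$ and $y_2,\dots,y_d\in5\mathbb Z$ whose boxes lie in $Q$. There are at least $c\delta^{-(d-1)/2}$ of them. They are compatible, with $L_\alpha$ the tangent plane of $\sum y_i^2$ at $z_\alpha$. The cost is therefore at least

$$c\big(\delta^{-d}+\delta^{(d+1)/2}\varepsilon^{-d}\big)\ge c\,\varepsilon^{-2d^2/(3d+1)}.$$

Finer grids already have $c\varepsilon^{-d}$ points, and coarser ones miss the slab of width $1/36$. So the last bound holds for every mesh. For $d=2$ it is of order $\varepsilon^{-8/7}$.

For a general first round we have no control over the positions of the empty boxes. The following lemma, proved at the end of the section, shows that none is needed.

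LEMMA 3.5: Let $Z\subset Q$ be an open set of volume at least $3^d\sigma>0$. Put $k_i=\lceil a_i/a_0\rceil$, $k=\max_ik_i$, and $\Gamma=48\cdot2^d\,d\,k^2/\sigma$. If $\sqrt d\,\Gamma^d\max_ia_i\le1$, then $Z$ contains $k_1\cdots k_d$ points compatible with $R$.

Now let $\kappa=1/(4d^3)$, and let $\varepsilon$ be small. Choose $1\le s\le\varepsilon^{-\kappa}$ with $\nu(s)/s\ge\frac12g(\varepsilon^{-\kappa})$, and put

$$N_0=\varepsilon^{-d/2}\sqrt{\nu(s)/s}.$$

We show that every two-round algorithm has cost at least $cN_0$. We may assume that $|X|\le N_0$.

Divide $Q$ into $m^d$ equal subcubes, where $m=\lceil(2N_0/\nu(s))^{1/d}\rceil$. From $\frac12\le\nu(s)/s\le Cs^2$ we get

$$c\,\varepsilon^{-1/2}/s\le m\le C\varepsilon^{-1/2},\qquad m^d\le CN_0/\nu(s). \tag{8}$$

At least half of the subcubes have fewer than $\nu(s)$ points of $X$ in their interior. When such a subcube is magnified to unit size, these points do not form an $s$-net. So its interior contains a closed box of volume at least $c/s$ that misses $X$. Write this box as a translate of $A[-1,1]^d$. The entries of $A$ are at most 1 in absolute value, and by Cramer's rule those of $A^{-1}$ are at most $Cs$.

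Sort the matrices into at most $Cs^{d^2}$ classes, within which corresponding entries differ by at most $c/s$. For a small enough $c$, any two matrices $A,A'$ of one class satisfy $A[-1,1]^d\subset2A'[-1,1]^d$. Take $A$ from the class that accounts for the most subcubes, and put $R=\frac1{4m}A[-1,1]^d$.

In the original scale, at least $cs^{-d^2}m^d$ subcubes then contain in their interior a translate of $2R$ that misses $X$. Moreover

$$\operatorname{vol}R\ge\frac c{sm^d},\qquad\frac c{sm}\le a_i\le\frac Cm.$$

Each of these subcubes contributes a translate of $R$ to the open set

$$Z=\{z: z+R\subset(\operatorname{int}Q)\setminus X\}.$$

Hence $\operatorname{vol}Z\ge cs^{-d^2-1}$.

In Lemma 3.5 we thus have $k\le Cs$ and can take $\Gamma\le Cs^{d^2+3}$. Its hypothesis holds if $m\ge Cs^{d^3+3d}$. This follows from (8) for small $\varepsilon$, because $d^3+3d+1<2d^3$. Also $a_0\ge c\varepsilon^{1/2+\kappa}\ge32\sqrt d\,\varepsilon$. Lemmas 3.4 and 3.5 now provide a function for which

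$$|Y|\ge c\,k_1\cdots k_d\Big(\frac{a_0}\varepsilon\Big)^d\ge c\,\frac{\operatorname{vol}R}{\varepsilon^d}\ge\frac{c\,\nu(s)}{sN_0\,\varepsilon^d}=cN_0.$$

For the opposite estimate, apply Theorem 3.3 to a smallest $r$-net with $r=\varepsilon^{-d/2}/\sqrt{g(\varepsilon^{-d/2})}$. This value exceeds $(4d)^d$ for small $\varepsilon$, and $\nu(r)\le r\,g(\varepsilon^{-d/2})$. Together the two estimates give the main result of this section.

THEOREM 3.6: For fixed $d\ge2$ and all sufficiently small $\varepsilon$, the smallest cost of a deterministic two-round algorithm for $\mathcal F$ satisfies

$$c\,\varepsilon^{-d/2}\sqrt{g\big(\varepsilon^{-1/(4d^3)}\big)}\ \le\ N(\varepsilon)\ \le\ C\,\varepsilon^{-d/2}\sqrt{g\big(\varepsilon^{-d/2}\big)}.$$

Both arguments of $g$ are fixed powers of $1/\varepsilon$. The facts quoted in Section 3.1 therefore yield:

COROLLARY 3.7: Let $d\ge2$ and $\xi\ge0$. Then $N(\varepsilon)=O(\varepsilon^{-d/2}\log^{\xi/2}(1/\varepsilon))$ if and only if some Danzer set in $\mathbb R^d$ has $O(\varrho^d\log^\xi\varrho)$ points in the ball of radius $\varrho$ about the origin. Both statements are true for $\xi=1$. For $\xi=0$, the second is a positive answer to Danzer's problem.

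PROOF (of Lemma 3.5): We work in the coordinates $y$. Put $\Lambda_i=\Gamma^{d+1-i}$ for $1\le i\le d+1$, and $\Delta_i=24dk\Lambda_{i+1}$ for $1\le i\le d$. Tile space by boxes with sides $\Lambda_1,\dots,\Lambda_d$. In the original metric they have diameter at most 1, so those meeting $Q$ have total volume at most $3^d$. In one of them, say $J_1\times\dots\times J_d$, the set $Z$ has density at least $\sigma$.

We choose the points one coordinate at a time. Suppose that $y_1,\dots,y_{i-1}$ have been fixed so that the corresponding slice of $Z$ has density at least $2^{-(i-1)}\sigma$ in $J_i\times\dots\times J_d$. By Fubini's theorem, the values $y_i\in J_i$ whose slices have density at least $2^{-i}\sigma$ form a set of measure at least

$$2^{-i}\sigma\Lambda_i\ge2k\Delta_i.$$

(For $i=d$ these are the values that complete a point of $Z$.) Such a set contains numbers $t_1<\dots<t_{k_i}$ with gaps at least $\Delta_i$, and we continue with each of them. This produces points $z_\alpha\in Z$, indexed by $\alpha\in\prod_i\{1,\dots,k_i\}$, whose $i$th coordinate depends only on $\alpha_1,\dots,\alpha_i$.

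To each list $t_1<\dots<t_{k_i}$ we attach the affine functions

$$e_1(t)=0,\qquad e_{j+1}(t)=e_j(t)+6\Big(t-\frac{t_j+t_{j+1}}2\Big).$$

Their slopes lie between 0 and $6(k_i-1)\le6a_i/a_0$. Within distance 1 of $J_i$, their absolute values are at most $12k\Lambda_i$. Summing the increments between two indices gives

$$e_j(t_j)-e_{j'}(t_j)\ge3|t_j-t_{j'}|. \tag{9}$$

Let $L_\alpha(y)=\sum_ie_{\alpha_i}(y_i)$, where the $i$th term is taken from the list belonging to $\alpha_1,\dots,\alpha_{i-1}$. These functions have the required slopes, and it remains to check (7).

Let $\alpha$ and $\beta$ first differ in position $i$. Then $z_\alpha$ and $z_\beta$ agree in the coordinates before $i$. They differ by some $\delta\ge\Delta_i$ in coordinate $i$, and by at most $\Lambda_{i+1}$ in the later ones. So $\|z_\beta-z_\alpha\|=\delta$.

Let $y\in z_\beta+R$. In $L_\beta(y)-L_\alpha(y)$ the terms before $i$ cancel. The $i$th term is at least $3\delta-6k$ by (9), and each later term is at least $-24k\Lambda_{i+1}$. Therefore

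$$L_\beta(y)-L_\alpha(y)\ge3\delta-6k-24(d-1)k\Lambda_{i+1}\ge3\delta-\Delta_i+1\ge2\delta+1.\qquad\square$$

## 4. CONCLUDING REMARKS

If no bound $D$ is known in Section 2, two preliminary evaluations at $a$ and $b$ supply it. Our lower bounds concern deterministic algorithms with two rounds. In particular, we do not claim that $\gamma$ is optimal among sequential algorithms. In Section 3 we have not estimated the arithmetic work of constructing the second round.

Theorem 3.6 would express $N(\varepsilon)$ through $g$ up to a constant factor if $g(r^2)\le Cg(r)$ were known. It would be interesting to prove this regularity property without first solving Danzer's problem.

## REFERENCES

[1] Arya, R., Arya, S., da Fonseca, G.D., and Mount, D.M., "Optimal Bound on the Combinatorial Complexity of Approximating Polytopes," *ACM Transactions on Algorithms*, **18** (2022).

[2] Bambah, R.P., and Woods, A.C., "On a Problem of Danzer," *Pacific Journal of Mathematics*, **37**, 295–301 (1971).

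[3] Bárány, I., and Larman, D.G., "Convex Bodies, Economic Cap Coverings, Random Polytopes," *Mathematika*, **35**, 274–291 (1988).

[4] Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Siegel, J.W., "Sampling and Reconstruction of Convex Functions," arXiv:2606.04190 (2026).

[5] Burkard, R.E., Hamacher, H.W., and Rote, G., "Sandwich Approximation of Univariate Convex Functions with an Application to Separable Convex Programming," *Naval Research Logistics*, **38**, 911–924 (1991).

[6] Chazelle, B., and Friedman, J., "A Deterministic View of Random Sampling and Its Use in Geometry," *Combinatorica*, **10**, 229–249 (1990).

[7] Guérin, J., Marcotte, P., and Savard, G., "An Optimal Adaptive Algorithm for the Approximation of Concave Functions," *Mathematical Programming*, **107**, 357–366 (2006).

[8] Haussler, D., and Welzl, E., "ε-Nets and Simplex Range Queries," *Discrete and Computational Geometry*, **2**, 127–151 (1987).

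[9] John, F., "Extremum Problems with Inequalities as Subsidiary Conditions," in *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, pp. 187–204.

[10] Lotov, A.V., Bushenkov, V.A., and Kamenev, G.K., *Interactive Decision Maps*, Kluwer, Boston, 2004.

[11] Rote, G., "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions," *Computing*, **48**, 337–361 (1992).

[12] Solomon, Y., and Weiss, B., "Dense Forests and Danzer Sets," *Annales Scientifiques de l'École Normale Supérieure*, **49**, 1053–1074 (2016).

[13] Sonnevend, G., "An Optimal Sequential Algorithm for the Uniform Approximation of Convex Functions on $[0,1]^2$," *Applied Mathematics and Optimization*, **10**, 127–142 (1983).
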